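\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mle}{\hat{\alpha}_{MLE}}
\newcommand{\cmle}{\hat{\alpha}_{CMLE}}

\begin{document}

\title[Sharp bias bounds for the $\alpha$-Brownian bridge]{Sharp bias bounds and inadmissibility of the maximum likelihood estimator for the $\alpha$-Brownian bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
For an $\alpha$-Brownian bridge observed up to time $T<1$, G\"orgens and Thulin showed that the bias of the maximum likelihood estimator tends to $-2/\ln(1-T)$ as $\alpha\to\infty$. We prove that, for every $T$, the bias is a strictly increasing function of $\alpha$ on the whole real line, running from $0$ to this limit. It follows that their bias-corrected estimator has strictly smaller mean squared error than the maximum likelihood estimator for every $\alpha$ and $T$. We also expand the bias to all orders and find the exact rate of the bias left after correction. The results extend to any number of paths with arbitrary starting points, and to the Ornstein--Uhlenbeck process on any finite interval.
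\\[1.5mm] {\bf Keywords:} $\alpha$-Brownian bridge, admissibility, bias-correction, indirect inference, Ornstein--Uhlenbeck process.
\end{abstract}

\maketitle

\section{Introduction}

Fix an integer $n\geq1$ and a point $x\in\R^n$. For $\alpha\in\R$, let $X$ solve
\[
dX_t=dW_t-\frac{\alpha}{1-t}X_t\,dt,\qquad X_0=x,\qquad t\in[0,1),
\]
where $W$ is a Brownian motion in $\R^n$. The coordinates of $X$ are independent $\alpha$-Brownian bridges with a common parameter. We call $n=1$, $x=0$ the \emph{standard case}. The process goes back to a model for arbitrage profits by \citet{brennan90}; see also \citet{mansuy04}. Our subject is the maximum likelihood estimator (MLE) of $\alpha$ when $X$ is observed on $[0,T]$ for a fixed $T\in(0,1)$.

The limit theory of the MLE as $T\to1$ is well developed \citep{barczy11,sebaiy20}. For fixed $T$, \citet{gt14} obtained an integral formula for the bias in the standard case and proved that the bias converges to $-2/\ln(1-T)$ as $\alpha\to\infty$. They proposed to correct the MLE by inverting its expectation, and found in simulations that this lowers the mean squared error (MSE).

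Related results are known for the Ornstein--Uhlenbeck process, which gives an equivalent problem (Remark~\ref{rem:ou}). Exact expressions for the bias and the MSE appear in \citet[Chapter 17]{liptser01}, and the moments were studied by \citet{perron91}. \citet{han25} give integral formulas, asymptotics and numerical results for an arbitrary starting point. Bias expansions for discrete observations are due to \citet{shenton65} and \citet{yu12}, among others. Inverting the expectation is a form of indirect inference. \citet{mackinnon98} pointed out that its effect on the variance is governed by the slope of the bias function, and that it can increase the MSE. \citet{phillips12} derived its limit theory for nearly integrated autoregressions, where he found that it reduces both bias and variance. To our knowledge, the sign of the slope over the whole parameter range, and the resulting comparison of risks, have so far rested on numerical evidence.

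In Section~\ref{bias} we show that the slope is always positive. This is our main result. It turns the limit found by G\"orgens and Thulin into a sharp bound that holds for all $\alpha$ and $T$. In Section~\ref{estimators} we deduce that their corrected estimator dominates the MLE, and we determine how much bias it retains. Section~\ref{discussion} lists some remaining questions, and the appendix contains the proofs. Throughout,
\[
L=-\ln(1-T),\qquad K=|x|^2+nL,\qquad \theta=\alpha-\tfrac12 .
\]

\begin{remark}\label{rem:ou}
By a standard time change, $Z_s=e^{s/2}X_{1-e^{-s}}$, $0\le s\le L$, solves $dZ_s=-\theta Z_s\,ds+d\widetilde W_s$ with $Z_0=x$, where $\widetilde W$ is a Brownian motion. The MLE of $\theta$ is the MLE of $\alpha$ minus $1/2$. Every $L>0$ arises in this way, so all results below are also results on the drift of an Ornstein--Uhlenbeck process, ergodic or not, observed on a finite interval.
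\end{remark}

\section{The bias of the MLE}\label{bias}

Put $I_T=\int_0^T|X_t|^2(1-t)^{-2}\,dt$. By Girsanov's theorem and It\^o's formula, the MLE is
\[
\mle=-\frac1{I_T}\int_0^T\frac{X_t\cdot dX_t}{1-t}=\frac12+\frac{K-|X_T|^2/(1-T)}{2I_T}.
\]
It has finite moments of all orders (Proposition~\ref{known}). We denote its bias by
\[
B(\alpha)=\E_\alpha[\mle]-\alpha .
\]

\begin{prop}\label{main}
For every $n\geq1$, $x\in\R^n$ and $T\in(0,1)$, the function $B$ is smooth,
\[
B'(\alpha)>0\quad\text{for all }\alpha\in\R,\qquad
\lim_{\alpha\to-\infty}B(\alpha)=0,\qquad \lim_{\alpha\to\infty}B(\alpha)=\frac2K .
\]
In particular,
\begin{equation}\label{bounds}
0<\E_\alpha[\mle]-\alpha<\frac{2}{|x|^2-n\ln(1-T)}\qquad\text{for all }\alpha\in\R,
\end{equation}
and neither bound can be improved. Moreover, $B(\alpha)>1/K$ for all $\alpha\geq1/2$.
\end{prop}

Thus the MLE overestimates $\alpha$ on average, whatever the parameter, the starting point and the length of the record. In the standard case \citet{gt14} computed $B(1/2)\approx1.78/L$. By Proposition~\ref{main}, the bias stays between this value and $2/L$ for all $\alpha\geq1/2$.

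The next result describes how the upper bound is approached. Let
\[
g(z)=(1+z)^{1+n/2}(1+z/2)^{-n/2},\qquad z\geq0 .
\]

\begin{prop}\label{expansion}
\textup{(i)} Fix $n$, an integer $N\geq2$ and $\xi_0\geq0$. Uniformly for $\theta L\geq1$ and $|x|^2\le\xi_0L$,
\begin{equation}\label{series}
B(\alpha)=\frac2K-\sum_{k=2}^{N-1}(k-1)\,g^{(k)}(0)\Big(\frac2K\Big)^{k+1}\frac1{\theta^{k}}+O\Big(\frac{1}{\theta^NL^{N+1}}\Big).
\end{equation}
\textup{(ii)} In the standard case, for all $\alpha>1/2$ and $T\in(0,1)$,
\[
\frac2L-\frac{3}{2\theta^2L^3}<B(\alpha)<\frac2L ,
\]
and the constant $3/2$ is the smallest possible.
\end{prop}

Part (i) covers both $\alpha\to\infty$ with $T$ fixed and $T\to1$ with $\alpha>1/2$ fixed. The term with $k=2$ equals $n(n+2)/(2\theta^2K^3)$. In the standard case the expansion begins
\[
B(\alpha)=\frac2L-\frac{3}{2\theta^2L^3}+\frac{21}{2\theta^3L^4}-\frac{603}{8\theta^4L^5}+O\Big(\frac1{\theta^5L^6}\Big).
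\]

\section{Performance of the corrected estimator}\label{estimators}

\subsection{Mean squared error}

Let $m(\alpha)=\E_\alpha[\mle]=\alpha+B(\alpha)$. Proposition~\ref{main} gives $m'>1$, so $m$ is a bijection of $\R$. The corrected estimator of \citet{gt14},
\[
\cmle=m^{-1}(\mle),
\]
is therefore uniquely defined for every value of the MLE. If it is known that $\alpha\geq\alpha_0$, the likelihood is maximized by $\mle\vee\alpha_0$, and the natural competitor is $\cmle\vee\alpha_0$. The usual parameter space for the bridge corresponds to $\alpha_0=0$.

\begin{prop}\label{dominance}
Let $n\geq1$, $x\in\R^n$ and $T\in(0,1)$.

\noindent\textup{(i)} For every $\alpha\in\R$,
\begin{equation}\label{pathwise}
|\cmle-\alpha|\le|\mle-B(\alpha)-\alpha|
\end{equation}
and
\begin{equation}\label{mse}
\E_\alpha[(\cmle-\alpha)^2]<\Var_\alpha(\mle)=\E_\alpha[(\mle-\alpha)^2]-B(\alpha)^2 .
\end{equation}
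\textup{(ii)} For every $\alpha_0\in\R$ and every $\alpha\geq\alpha_0$,
\[
\E_\alpha\big[((\cmle\vee\alpha_0)-\alpha)^2\big]<\E_\alpha\big[((\mle\vee\alpha_0)-\alpha)^2\big].
\]
Hence the MLE is inadmissible under squared error loss, both on $\R$ and on every parameter space $[\alpha_0,\infty)$.
\end{prop}

By \eqref{pathwise}, the corrected estimator is, on every path, at least as accurate as the MLE with its true but unknown bias subtracted. In the standard case with $T=0.8$, for example, \eqref{mse} shows that the MSE drops by more than $1.2$ at every $\alpha\geq1/2$.

\subsection{The remaining bias}

Since $m$ is not linear, the correction need not remove the bias completely.

\begin{prop}\label{residual}
\textup{(i)} For all $n$, $x$, $T$ and all $\alpha\geq1/2$ we have $|\E_\alpha[\cmle]-\alpha|<B(\alpha)$.

\noindent\textup{(ii)} If $n$ is fixed, $|x|^2/L$ stays bounded and $\theta L\to\infty$, then
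\[
\E_\alpha[\cmle]-\alpha=\frac{3n(n+2)}{\theta^3K^4}\,(1+o(1)).
\]
\end{prop}

In the standard case, a bias of about $2/L$ is thus replaced by one of about $9/(\theta^3L^4)$.

\section{Discussion}\label{discussion}

The improvement in MSE that \citet{gt14} saw in simulations holds for all parameter values and all observation times. It comes from a single property, the monotonicity of the bias. This property should not be taken for granted in related models. For instance, the least squares estimator of a stable autoregressive coefficient $\phi$, based on $N$ observations, has a bias of about $-2\phi/N$, which decreases in $\phi$.

Some questions remain. Proposition~\ref{dominance} covers every $\alpha$, but we have proved that the correction reduces the absolute bias only for $\alpha\geq1/2$. We do not know whether the corrected estimator is itself admissible.

Finally, Proposition~\ref{main} bears on interval estimation. Twice the log-likelihood ratio at the true parameter is $I_T(\mle-\alpha)^2$, and by \eqref{derivs} below its mean is $1+B'(\alpha)$. This always exceeds the mean of the $\chi^2_1$ distribution. It would be useful to have a corresponding comparison of quantiles.

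\section*{Appendix}

We first rescale the problem. The process $Y_s=L^{-1/2}e^{Ls/2}X_{1-e^{-Ls}}$, $0\le s\le1$, solves
\[
dY_s=-cY_s\,ds+d\beta_s,\qquad c=\theta L,
\]
for a Brownian motion $\beta$ in $\R^n$. Write $P_c$ for its law and $\E_c$ for the corresponding expectation, and put
\[
\xi=|Y_0|^2=\frac{|x|^2}{L},\qquad \lambda=\frac{n+\xi}2=\frac K{2L},\qquad V=\int_0^1|Y_s|^2ds,\qquad M=-\int_0^1Y_s\cdot d\beta_s .
\]
Then $I_T=L^2V$, It\^o's formula gives $M=\lambda-|Y_1|^2/2-cV$, and $\hat c:=L(\mle-1/2)=c+M/V$. Consequently
\begin{equation}\label{scaling}
B(\alpha)=b(\theta L)/L,\qquad\text{where } b(c)=\E_c[M/V].
\end{equation}

For $c\in\R$ and $\mu>0$ let $u=\sqrt{c^2+2\mu}$, and for $0\le s\le1$ define
\[
D(s)=\cosh(us)+\frac cu\sinh(us),\qquad a(s)=\frac{D'(1-s)}{D(1-s)},\qquad \psi(s)=\frac{a(s)-c}{2}.
\]
Here $D>0$ because $u>|c|$. From $D''=u^2D$ and $(D')^2-u^2D^2=-2\mu$ we get
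\begin{equation}\label{decreasing}
a'(s)=a(s)^2-u^2=-\frac{2\mu}{D(1-s)^2}<0 .
\end{equation}
Since $a(1)=c$, it follows that $\psi>0$ on $[0,1)$ and
\begin{equation}\label{riccati}
\psi'=2c\psi+2\psi^2-\mu,\qquad \psi(1)=0 .
\end{equation}
Finally, set
\begin{equation}\label{Phi}
\Phi(c,\mu)=\xi\psi(0)+n\int_0^1\psi\,ds=\frac\xi2\big(a(0)-c\big)+\frac n2\big(\ln D(1)-c\big).
\end{equation}

We use three auxiliary results. The first collects classical facts: a Cameron--Martin formula \citep[see][]{pitman82} and the representation of the bias as a derivative \citep[Chapter 17]{liptser01}. We include the short proof.

\begin{prop}\label{known}
We have $\E_c[e^{-\mu V}]=e^{-\Phi(c,\mu)}$, and $1/V$ and $\hat c$ have finite moments of all orders. The function
\[
h(c):=\E_c[1/V]=\int_0^\infty e^{-\Phi(c,\mu)}\,d\mu
\]
is smooth on $\R$, and
\begin{equation}\label{derivs}
h'(c)=b(c),\qquad h''(c)=\E_c[M^2/V]-1 .
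\end{equation}
\end{prop}

\begin{proof}
By It\^o's formula and \eqref{riccati},
\[
\exp\Big(-\mu\int_0^s|Y_r|^2dr-\psi(s)|Y_s|^2-n\int_s^1\psi(r)\,dr\Big),\qquad 0\le s\le 1,
\]
is a local martingale. It is bounded by $1$, starts at $e^{-\Phi}$ and ends at $e^{-\mu V}$. This proves the first claim. Since $D(1)\geq e^u(u+c)/(2u)$, we have $e^{-\Phi}=O(e^{-nu/2})$ as $\mu\to\infty$. Hence, for all integers $k\geq1$,
\begin{equation}\label{negmom}
\E_c[V^{-k}]=\frac1{(k-1)!}\int_0^\infty\mu^{k-1}e^{-\Phi(c,\mu)}\,d\mu<\infty .
\end{equation}
Next, $|M|+V$ is at most a constant times $1+\sup_s|Y_s|^2$, so it has a finite exponential moment by Fernique's theorem. In particular $\hat c$ has all moments. By Girsanov's theorem,
\[
h(c+\delta)=\E_c\big[V^{-1}\exp(\delta M-\delta^2V/2)\big].
\]
The moment bounds allow us to differentiate any number of times under the expectation near $\delta=0$, which gives \eqref{derivs}.
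\end{proof}

The second is a comparison result for linear differential equations. It is the source of the monotonicity.

\begin{prop}\label{comparison}
Let $a$ be any continuous non-increasing function on $[0,1]$. Define $v$ and $w$ by
\begin{equation}\label{vw}
v'=n-2av,\quad v(0)=\xi,\qquad\qquad w'=v-2aw,\quad w(0)=0,
\end{equation}
and put $J(s)=\int_0^sv$ and $H(s)=\int_0^sw$. Then $v$ and $w$ are positive on $(0,1]$, and $H/J$ is strictly increasing on $(0,1]$.
\end{prop}

\begin{proof}
Multiplication by $\exp(2\int_0^sa)$ shows that
\begin{equation}\label{principle}
f(0)\geq0\ \text{ and }\ f'+2af>0\text{ on }(0,1]\quad\Longrightarrow\quad f>0\text{ on }(0,1].
\end{equation}
Thus $v>0$, and then $w>0$, on $(0,1]$. Because $a$ is non-increasing,
\[
J(s)-w(s)=2\int_0^sa(r)w(r)\,dr\geq2a(s)H(s).
\]
The function $\Gamma=vJ-nH$ vanishes at $0$ and satisfies
\[
\Gamma'=v^2+n(J-w)-2avJ\geq v^2-2a\Gamma .
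\]
By \eqref{principle}, $\Gamma>0$ on $(0,1]$. The function $\Theta=wJ-vH$ vanishes at $0$ and satisfies
\[
\Theta'=(v-2aw)J-(n-2av)H=\Gamma-2a\Theta .
\]
By \eqref{principle} again, $\Theta>0$ on $(0,1]$. Since $(H/J)'=\Theta/J^2$, the claim follows.
\end{proof}

The third is an application of Laplace's method. Put
\[
F(\delta)=\int_0^\infty e^{-\lambda r}q(\delta r)\,dr,\qquad\text{where } q(z)=g(z)-zg'(z).
\]

\begin{prop}\label{laplace}
Fix $n$ and $\xi_0$. Uniformly for $c\geq1$ and $0\le\xi\le\xi_0$, the function $b(c)-F(1/c)$ and each of its derivatives are $O(ce^{-c})$. The function $F$ is smooth on $[0,1]$, each of its derivatives is bounded there uniformly in $\xi$, and
\begin{equation}\label{taylor}
F^{(k)}(0)/k!=(1-k)\,g^{(k)}(0)\,\lambda^{-k-1},\qquad k\geq0 .
\end{equation}
\end{prop}

\begin{proof}
Let $c\geq1$, and write $u=c+r$ and $\varepsilon=\frac{r}{2c+r}e^{-2u}\in(0,1)$. Then
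\[
D(1)=e^u\,\frac{u+c}{2u}\,(1+\varepsilon),\qquad a(0)=u\,\frac{1-\varepsilon}{1+\varepsilon},
\]
so that \eqref{Phi} becomes
\begin{equation}\label{factor}
e^{-\Phi}=e^{-\lambda r}\Big(\frac{2u}{u+c}\Big)^{n/2}Q,\qquad Q=(1+\varepsilon)^{-n/2}\exp\Big(\frac{\xi u\varepsilon}{1+\varepsilon}\Big).
\end{equation}
As $\mu=r(c+r/2)$ and $d\mu=u\,dr$, we obtain
\begin{equation}\label{hint}
h(c)=\int_0^\infty e^{-\lambda r}\,G\,Q\,dr,\qquad G=c\,g(r/c)=(c+r)^{1+n/2}(c+r/2)^{-n/2}.
\end{equation}
Differentiate in $c$ with $r$ fixed. For each $j\geq0$ we have $\partial_c^jG=O(c+r)$ and $\partial_c^j\varepsilon=O(e^{-2u})$. The latter gives $\partial_c^j(Q-1)=O(ue^{-2u})=O(e^{-c})$. Since $\lambda\geq1/2$, the integral $\int_0^\infty e^{-\lambda r}G(Q-1)\,dr$ and each of its derivatives are $O(ce^{-c})$. Also $\partial_cG=q(r/c)$, so the derivative of $\int_0^\infty e^{-\lambda r}G\,dr$ is $F(1/c)$. Together with $b=h'$, this proves the first claim.

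Each derivative of $q$ grows at most polynomially on $[0,\infty)$, so $F$ can be differentiated under the integral sign, with bounds that are uniform for $\lambda\geq1/2$. Formula \eqref{taylor} follows from $q^{(k)}(0)=(1-k)g^{(k)}(0)$.
\end{proof}

The coefficients in \eqref{taylor} are conveniently found from
\begin{equation}\label{gpp}
g''(z)=\frac{n(n+2)}{16}\,(1+z)^{n/2-1}(1+z/2)^{-n/2-2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{main}]
By \eqref{scaling} and \eqref{derivs}, the main task is to prove that $h''>0$. We do so by showing that each level curve of $\Phi$ is convex.

\emph{Step 1: level curves.} Let $a$ be the function in \eqref{decreasing}, and let $v,w,J,H$ be as in Proposition~\ref{comparison}. For $f\in C^1[0,1]$ with $f(1)=0$, integrating $(fv)'$ and $(fw)'$ over $[0,1]$ and using \eqref{vw} gives
\begin{equation}\label{adjoint}
\xi f(0)+n\int_0^1f\,ds=\int_0^1(2af-f')v\,ds,\qquad \int_0^1fv\,ds=\int_0^1(2af-f')w\,ds .
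\end{equation}
By \eqref{riccati}, $f=\partial_\mu\psi$ satisfies $2af-f'=1$. Hence $\partial_\mu\Phi=J(1)>0$. Since $0<V<\infty$ almost surely, $\Phi(c,\cdot)$ maps $(0,\infty)$ onto $(0,\infty)$. The equation
\[
\Phi(c,\tau(c,\ell))=\ell,\qquad c\in\R,\ \ell>0,
\]
therefore defines a smooth positive function $\tau$. Writing $e^{-\Phi}=\int_\Phi^\infty e^{-\ell}d\ell$ and applying Tonelli's theorem, we get
\begin{equation}\label{layer}
h(c)=\int_0^\infty\tau(c,\ell)\,e^{-\ell}\,d\ell .
\end{equation}

\emph{Step 2: $\partial_c\tau>0$ and $\partial_c^2\tau>0$.} Fix $c$ and $\ell$, and put $\mu=\tau(c,\ell)$ and $p=\partial_c\tau(c,\ell)$. Let dots denote derivatives at $\delta=0$ along the line $\delta\mapsto(c+\delta,\mu+p\delta)$. Differentiating the equation for $\tau$ once and twice gives
\begin{equation}\label{implicit}
\dot\Phi=0,\qquad \ddot\Phi+J(1)\,\partial_c^2\tau=0 .
\end{equation}
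The functions $\dot\psi$ and $\ddot\psi$ vanish at $s=1$. By \eqref{riccati} and $a=c+2\psi$, they satisfy
\[
2a\dot\psi-\dot\psi'=p-2\psi,\qquad 2a\ddot\psi-\ddot\psi'=-4(\dot\psi+\dot\psi^2).
\]
Using \eqref{Phi} and the first identity in \eqref{adjoint}, we can rewrite \eqref{implicit} as
\begin{equation}\label{two}
\int_0^1(p-2\psi)v\,ds=0,\qquad J(1)\,\partial_c^2\tau=4\int_0^1(\dot\psi+\dot\psi^2)v\,ds .
\end{equation}
The first equation shows that $p>0$. Let $\kappa=H(1)/J(1)$. We apply in turn the second identity in \eqref{adjoint}, the first equation in \eqref{two}, and integration by parts:
\[
\int_0^1\dot\psi\,v\,ds=\int_0^1(p-2\psi)w\,ds=\int_0^1(p-2\psi)(w-\kappa v)\,ds=\int_0^1a'\,(H-\kappa J)\,ds .
\]
There are no boundary terms, because $H-\kappa J$ vanishes at $0$ and at $1$. On $(0,1)$ we have $a'<0$ by \eqref{decreasing} and $H-\kappa J<0$ by Proposition~\ref{comparison}. So the last integral is positive, and \eqref{two} yields $\partial_c^2\tau>0$.

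\emph{Step 3: monotonicity and limits.} The second central differences of $\tau(\cdot,\ell)$ are non-negative. Fatou's lemma, applied to the second difference quotients of \eqref{layer}, gives
\[
b'(c)=h''(c)\geq\int_0^\infty\partial_c^2\tau(c,\ell)\,e^{-\ell}\,d\ell>0 .
\]
By Step 2 and \eqref{layer}, $h$ is increasing, so $b\geq0$. As $b$ is strictly increasing, $b>0$. If $b$ had a positive limit at $-\infty$, then $h$ would take negative values. Hence that limit is $0$. By Proposition~\ref{laplace}, $b(c)\to F(0)=1/\lambda$ as $c\to\infty$. Since $\lambda L=K/2$, all assertions except the last follow from \eqref{scaling}.

\emph{Step 4: the bound for $\alpha\geq1/2$.} It suffices to show that $b(0)>1/(n+\xi)$. Take $c=0$, so that $u=\sqrt{2\mu}$, and put $\sigma=\tanh u$ and $\Lambda=\ln\cosh u$. From \eqref{Phi},
\begin{gather*}
2\Phi=\xi u\sigma+n\Lambda,\qquad -2u\,\partial_c\Phi=\xi u\sigma^2+n(u-\sigma),\\
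2u\,\partial_\mu\Phi=\xi\big(\sigma+u(1-\sigma^2)\big)+n\sigma .
\end{gather*}
Since $\tanh$ is strictly increasing and strictly concave on $[0,\infty)$, we have $\Lambda<u\sigma$ and $u(1-\sigma^2)<\sigma$. It follows that $2(u-\sigma)>\sigma\Lambda$, because the difference vanishes at $u=0$ and has derivative $\sigma^2-(1-\sigma^2)\Lambda>0$. At $\mu=\tau(0,\ell)$ we therefore get
\[
\partial_c\tau(0,\ell)=-\frac{\partial_c\Phi}{\partial_\mu\Phi}>\frac{2\xi u\sigma+n\Lambda}{2(2\xi+n)}\geq\frac{\xi u\sigma+n\Lambda}{2(\xi+n)}=\frac{\ell}{n+\xi},
\]
where the second inequality uses $u\sigma>\Lambda$. By \eqref{layer} and the convexity of $\tau(\cdot,\ell)$,
\[
b(0)\geq\int_0^\infty\partial_c\tau(0,\ell)\,e^{-\ell}\,d\ell>\frac1{n+\xi}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{expansion}]
Part (i) follows from Proposition~\ref{laplace}, Taylor's formula for $F$ at $0$, and \eqref{scaling}.

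For (ii), let $n=1$ and $\xi=0$, so that $\lambda=1/2$. The upper bound is \eqref{bounds}, and the optimality of $3/2$ follows from (i) with $N=3$. We must show that $b(c)>2-3/(2c^2)$ for $c>0$. For $c<1$ this holds because $b(c)>1$ by Proposition~\ref{main}.

Let $c\geq1$. In \eqref{hint} we now have $Q=1-\varphi(\varepsilon)$, where $\varphi(\varepsilon)=1-(1+\varepsilon)^{-1/2}$. For fixed $r>0$,
\[
\partial_c\ln G=\frac{3}{2(c+r)}-\frac1{2c+r}\le\frac1{c+r}\le1,\qquad \partial_c\ln\varepsilon\le-2,\qquad
\frac{\varepsilon\varphi'(\varepsilon)}{\varphi(\varepsilon)}=\frac{1+\sqrt{1+\varepsilon}}{2(1+\varepsilon)}\geq\frac12 .
\]
Hence $\partial_c(G\varphi(\varepsilon))\le0$, and differentiating \eqref{hint} gives $b(c)\geq F(1/c)$. By \eqref{gpp}, $q'(z)=-zg''(z)>-3z/16$ for $z>0$, so $q(z)>1-3z^2/32$. Thus
\[
b(c)>\int_0^\infty e^{-r/2}\Big(1-\frac{3r^2}{32c^2}\Big)dr=2-\frac3{2c^2}. \qedhere
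\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{dominance}]
Since $m'>1$,
\begin{equation}\label{contract}
|m^{-1}(z)-\alpha|<|z-m(\alpha)|\qquad\text{for all }z\neq m(\alpha),
\end{equation}
and both sides vanish at $z=m(\alpha)$. Taking $z=\mle$ gives \eqref{pathwise}. The laws $P_c$ are mutually equivalent. So a statistic whose expectation varies with $\alpha$ is not almost surely constant under any of them. This applies to $\mle$, and \eqref{mse} follows.

For (ii), put $S=\mle\vee\alpha_0$ and $S^*=\mle\vee m(\alpha_0)$, so that $\cmle\vee\alpha_0=m^{-1}(S^*)$. Since $\E_\alpha[S^*]\geq m(\alpha)\to\infty$ as $\alpha\to\infty$, the statistic $S^*$ is not almost surely constant. By \eqref{contract},
\[
\E_\alpha\big[(m^{-1}(S^*)-\alpha)^2\big]<\Var_\alpha(S^*)+\big(\E_\alpha[S^*]-m(\alpha)\big)^2 .
\]
As $B(\alpha_0)>0$, we have $S^*=S\vee m(\alpha_0)$. This is a $1$-Lipschitz function of $S$, so $\Var_\alpha(S^*)\le\Var_\alpha(S)$. Moreover $\mle\le S^*\le S+B(\alpha_0)$. For $\alpha\geq\alpha_0$, the monotonicity of $B$ then gives
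\[
0\le\E_\alpha[S^*]-m(\alpha)\le\E_\alpha[S]-\alpha+B(\alpha_0)-B(\alpha)\le\E_\alpha[S]-\alpha .
\]
Combining these bounds proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{residual}]
Put $\tilde c=L(\cmle-1/2)$ and $\Delta=\tilde c-c$. By definition $\hat c=\tilde c+b(\tilde c)$, and so
\begin{equation}\label{resid}
\E_c[\Delta]=b(c)-\E_c[b(c+\Delta)] .
\end{equation}
For $c\geq0$, Proposition~\ref{main} gives $0<\E_c[b(c+\Delta)]<1/\lambda<2b(c)$. This proves (i).

For (ii), let $c\to\infty$ along a sequence. By passing to subsequences, we may assume that $\xi$, and hence $\lambda$, converges. We first show that each positive and each negative moment of $cV$ stays bounded. Since $Y_s$ is Gaussian and $\E_c|Y_s|^2\le\xi e^{-2cs}+n/(2c)$, Minkowski's inequality gives
\[
\|V\|_k\le C_k\int_0^1\E_c|Y_s|^2\,ds\le C_k\lambda/c .
\]
By \eqref{factor}, $e^{-\Phi}\le Ce^{-\lambda r}$, so \eqref{negmom} gives
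\[
\E_c[V^{-k}]\le C\int_0^\infty r^{k-1}(c+r)^ke^{-\lambda r}\,dr=O(c^k).
\]
Next take $\mu=zc$ in \eqref{factor}, with $z>0$ fixed. Then $r\to z$ and $\E_c[e^{-zcV}]-e^{-\lambda z}\to0$. Hence $cV-\lambda\to0$ in probability. By the moment bounds, $cV-\lambda$ and $(cV)^{-2}-\lambda^{-2}$ also tend to $0$ in mean square.

By the Burkholder--Davis--Gundy inequality, each moment of $\sqrt c\,|M|$ stays bounded. Also $\E_c[cM^2]=\E_c[cV]=\lambda+o(1)$. Since $(\hat c-c)/\sqrt c=\sqrt c\,M/(cV)$ and $|\tilde c-\hat c|<1/\lambda\le2$, we conclude that
\begin{equation}\label{moments}
\E_c[\Delta^2]=\frac c\lambda\,(1+o(1)),\qquad \E_c|\Delta|^k=O(c^{k/2})\quad\text{for every }k\geq1 .
\end{equation}

By \eqref{taylor} and \eqref{gpp}, $F'(0)=0$ and $F''(0)=-2\gamma$, where $\gamma=n(n+2)/(16\lambda^3)$. Proposition~\ref{laplace} therefore gives
\[
b'(c)=O(c^{-3}),\qquad b''(c)=-6\gamma c^{-4}+O(c^{-5}),\qquad b'''(c)=O(c^{-5}).
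\]
Let $R=b(c+\Delta)-b(c)-b'(c)\Delta-b''(c)\Delta^2/2$. If $|\Delta|\le c/2$, then $|R|\le Cc^{-5}|\Delta|^3$. If $|\Delta|>c/2$, the boundedness of $b$ gives $|R|\le C\Delta^2\le C'c^{-10}\Delta^{12}$. By \eqref{moments}, $\E_c|R|=O(c^{-7/2})$. Inserting this in \eqref{resid} yields
\[
(1+b'(c))\,\E_c[\Delta]=-\tfrac12b''(c)\,\E_c[\Delta^2]+O(c^{-7/2})=\frac{3\gamma}{\lambda c^3}\,(1+o(1)).
\]
Dividing by $L$ and using $c=\theta L$ and $K=2\lambda L$ completes the proof.
\end{proof}

\end{document}
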